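# On the stopping of the Newton–Lagrange method when Lagrange multipliers do not exist: prescribed residuals and undecidability

Claude

*Autonomous unpublished manuscript*

Constrained optimization algorithms report success when the KKT conditions hold approximately. Andreani, Martínez, Santos and Svaiter proved that, in one variable, at a multiple zero $x^*$ of the constraint, the KKT residual of the Newton–Lagrange method tends to $\Gamma f'(x^*)$ with $\Gamma\ge 1/3$. We study the method in several variables, with full steps and exact arithmetic. We construct one system of polynomial constraints, with an isolated feasible point $x^*$, for which the residual tends to $\Gamma\nabla f(x^*)$ for every $C^2$ objective and every initial multiplier. By choosing an open set of starting points, $\Gamma$ can be made any limit-computable number in $[0,1/2]$, including zero, while the iterates converge R-linearly to $x^*$. For these constraints and each objective with $\nabla f(x^*)\neq0$, it is undecidable whether the method stops at small tolerances. For a second problem, with a linear objective, this remains true when the stopping test may use the best possible multipliers.

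**Keywords:** Newton–Lagrange method; approximate KKT conditions; stopping criteria; degenerate constraints; undecidability

**AMS Subject Classification:** 90C30; 90C55; 65H10; 03D35

## 1. Introduction

A local minimizer of a smooth constrained problem need not have Lagrange multipliers. It is, however, always a limit of points that satisfy the Karush–Kuhn–Tucker (KKT) conditions with arbitrarily small error [1,4]. The usual stopping test can therefore be passed near every solution. Whether the iterates of a given algorithm pass it is a separate matter.

Andreani, Martínez, Santos and Svaiter [3] examined this question for the Newton–Lagrange method, the basic form of sequential quadratic programming. Extending an example of [4], they considered one variable and one constraint with a zero $x^*$ of multiplicity $\nu\ge2$. If the iterates converge to $x^*$, the KKT residual converges to $\Gamma f'(x^*)$, where

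$$\Gamma=1-\frac{(1-1/\nu)^{\nu-1}}{1-(1-1/\nu)^{\nu}}\ \ge\ \frac13. \tag{1}$$

They expected similar behaviour in most problems without multipliers, and proposed to determine, case by case, whether algorithms reliably stop. Andreani, Martínez and Santos [2] later gave examples in which no choice of multipliers makes the residual tend to zero. The growth of multipliers in interior point methods is studied in [10].

These works leave open what replaces (1) in several variables. We prove the following.

* In five variables there are constraints with zero Jacobian at an isolated feasible point for which, from an open set of starting points, the residual tends to zero R-linearly for *every* $C^2$ objective (Corollary 3.3). So the absence of multipliers does not by itself prevent stopping.
* For one fixed system of polynomial constraints, the starting point can make the factor $\Gamma$ follow any computable sequence of dyadic numbers in $[0,1/2]$, for all $C^2$ objectives at once (Theorem 5.1). This identifies exactly the possible limits in that interval. It also shows that stopping is undecidable among runs known to converge R-linearly to the minimizer (Corollary 5.2).
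* For a fixed problem with a linear objective, undecidability persists when the test may use arbitrary multipliers, as in [2] (Theorem 5.3).

Some of our tools are known. Griewank and Osborne [9] studied Newton's method near irregular singularities through its action on directions, and found complicated dynamics. Convergence of Newton's method is undecidable in the real-number model of computation [5], whereas we use Turing machines and rational data. Simulating a machine with two alternately active sets of registers is due to Branicky [7]. Robust polynomial versions appear in [8], and recent related results in [6,11,13]. Section 4 adapts this technique, and we claim no novelty for the fact that polynomial iterations can compute. The new ingredient is the construction in Section 3, which controls the diverging dual sequence for all objectives simultaneously.

Section 2 derives the recursion for the multipliers. Sections 3 and 4 contain the two constructions, which are combined in Section 5. Section 6 discusses the scope of the results.

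*Notation:* $\|\cdot\|$ is the Euclidean norm, $h'$ is the Jacobian of $h$, and $\nabla h=(h')^{\mathrm T}$. The segment joining $a$ and $b$, in either order, is $[a,b]$. The letter $C$ denotes positive constants that may change between occurrences.

## 2. Background

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } h(x)=0, \tag{2}$$

with $f$ and $h$ of class $C^2$. The Newton–Lagrange method sets $x^{k+1}=x^k+d^k$, where

$$\Big[\nabla^2f(x^k)+\sum_a\lambda^k_a\nabla^2h_a(x^k)\Big]d^k+\nabla h(x^k)\lambda^{k+1}=-\nabla f(x^k),\qquad h'(x^k)d^k=-h(x^k). \tag{3}$$

Its KKT residual is $r^k=\nabla f(x^k)+\nabla h(x^k)\lambda^k$. A run *stops at tolerance* $\varepsilon$ if $\max\{\|r^k\|,\|h(x^k)\|\}\le\varepsilon$ for some $k$. In the terminology of [3], it is *suitable* if it stops at every positive tolerance.

Suppose that there are as many constraints as variables, as in the setting of (1), and that the matrices $h'(x^k)$ are nonsingular. Then $x^{k+1}=\Phi(x^k)$, where $\Phi(x)=x-h'(x)^{-1}h(x)$. Put

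$$M(x)=h'(x)^{-1}h'(\Phi(x)),\qquad u^k=\nabla h(x^k)\lambda^k.$$

Differentiating $\Phi$ gives

$$\Phi'(x)=-h'(x)^{-1}h''(x)[\Phi(x)-x,\ \cdot\,]. \tag{4}$$

Hence the first equation of (3) becomes

$$u^{k+1}=M(x^k)^{\mathrm T}\big[\Phi'(x^k)^{\mathrm T}u^k-\nabla f(x^k)-\nabla^2f(x^k)d^k\big]. \tag{5}$$

This is the matrix form of the scalar recursion in [3]. It suggests looking for constraints with $(I+c\,\Phi')M=cI$ along the iterates. Up to vanishing terms, (5) then has the solution $u^k=-c\nabla f(x^*)$ for every objective, with residual $(1-c)\nabla f(x^*)$. We must also make this solution, and the primal orbit itself, attracting.

We use three standard facts of computability theory. First, every computable function can be evaluated by one universal program whose instructions increment, decrement and test for zero finitely many counters [12]. Second, the halting problem is undecidable. Third, deciding whether a given program enumerates an infinite set is $\Pi^0_2$-complete [14, Chapter IV].

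A real number is *limit-computable* if it is the limit of a computable sequence of rationals. Such a number need not be computable.

## 3. Newton's method with a prescribed KKT residual

Fix a polynomial map with rational coefficients of the form

$$R(y)=y+\eta^2V(y),\qquad y\in\mathbb R^m. \tag{6}$$

Here $\eta$ is the first coordinate of $y$. We denote its last coordinate by $p$ and put $c=1-p$. We will build constraints for which five Newton steps perform approximately one step of $R$, while the residual is close to $p\nabla f(0)$.

Let $n=5(m+1)$ and split $\mathbb R^n$ into five *layers* of $m+1$ coordinates. Let $E_0,\dots,E_4$ be the matrices that include $\mathbb R^{m+1}$ as these layers, and put $E_5=\gamma E_0$. Split the $n$ constraints into five groups of size $m+1$, and assign the degree $D_s=D_0+s$ to group $s=0,\dots,4$. Let $D$ be the $n\times n$ diagonal matrix of degrees, and set

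$$\Theta=I-D^{-1},\qquad \theta_s=1-1/D_s.$$

The integer $D_0$, a further integer $L$, and the rational $\gamma\in(0,1/2]$ will be chosen below.

For $\xi=t(1,y)$ and $k=0,\dots,4$, let $H_k(\xi)\in\mathbb R^n$ be the vector whose group $s$ is $\theta_s^k c^{L+k}t^{D_s-1}\xi$. This will be the leading part of the constraints on layer $k$. Let $A_k=H_k'(\xi)$. Unless stated otherwise, we evaluate at $t=1$ and assume $c\ne0$. Group $s$ of $A_k$ is

$$\theta_s^kc^{L+k}\Big[I+\xi\big((D_s-1)\nabla t+(L+k)c^{-1}\nabla c\big)^{\mathrm T}\Big], \tag{7}$$

where gradients are taken in $\xi$, so that $\xi^{\mathrm T}\nabla t=1$ and $\xi^{\mathrm T}\nabla c=0$. In particular, $A_k\xi=DH_k$, and $A_{k+1}\xi=c\Theta A_k\xi$ for $k\le3$.

Define the intended Jacobians $J_0,\dots,J_4$ by their block columns:

$$J_kE_j=\begin{cases}c^{k-j}A_j,& k\le j\le4,\\ c^{k-j}(A_j-A_{j+1}),&0\le j<k,\end{cases} \tag{8}$$

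with the two exceptions

$$J_0E_4=\gamma c\,(\gamma^{-D}A_4-A_0),\qquad J_4E_0=\gamma^{-1}\Theta A_4.$$

Put $J_5=\gamma^{D-I}J_0$. Substitution shows that, for $k=0,\dots,4$,

$$J_kE_k=A_k,\qquad J_k(E_{k+1}\xi-E_k\xi)=-H_k,\qquad J_{k+1}(E_k+cE_{k+1})=cA_k. \tag{9}$$

**LEMMA 3.1** *Given $D_0\ge5$, for all but finitely many $\gamma$ each $\det J_k$ is a nonzero constant times a power of $c$. For such $\gamma$, the matrices*

$$M_k=J_k^{-1}J_{k+1},\qquad N_k=M_k^{-1}-c^{-1}I$$

*satisfy*

$$(I+cN_k)M_k=cI,\qquad N_kE_k=E_{k+1},\qquad N_1M_1N_2=0,\qquad N_4N_3N_2N_1=E_5E_1^{\mathrm T}. \tag{10}$$

*Proof* We use block column operations, including scalings by powers of $c$ and $\gamma$. They reduce $J_1,J_2,J_3$ to $(A_0,\dots,A_4)$. They reduce $J_4$ to $(\Theta A_4,A_1,\dots,A_4)$, and $J_0$ to $(A_0,\dots,A_3,\gamma^{-D}A_4)$.

The block (7) acts on the line $\mathbb R\xi$ as the scalar $D_s\theta_s^kc^{L+k}$, and on the quotient $\mathbb R^{m+1}/\mathbb R\xi$ as $\theta_s^kc^{L+k}$. Up to a nonzero constant and a power of $c$, each determinant is therefore the $(m+1)$th power of a $5\times5$ determinant. In the three cases, row $s$ of that determinant is

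$$(1,\theta_s,\dots,\theta_s^4),\qquad(\theta_s^5,\theta_s,\dots,\theta_s^4),\qquad(1,\theta_s,\theta_s^2,\theta_s^3,\gamma^{-D_s}\theta_s^4).$$

The first two determinants are nonzero by Vandermonde's formula. The third is a polynomial in $1/\gamma$ that does not vanish at $\gamma=1$. This proves the first assertion.

The first identity in (10) restates the definition of $N_k$. The second follows from (9). For $k=1,2$, formula (8) gives $J_k-c^{-1}J_{k+1}=A_{k+1}E_k^{\mathrm T}$, and so $N_k=E_{k+1}E_k^{\mathrm T}$. This yields the fourth identity. Finally, (8) gives $M_1E_3=cE_3$, whence $N_1M_1N_2=cE_2E_1^{\mathrm T}E_3E_2^{\mathrm T}=0$. ■

We now realize these matrices by polynomials. Let $\ell_k$ be the linear form with $\ell_k(E_{k+1}\xi)=t$ for all $\xi$ that vanishes on the other four layers. Put

$$B_k=(D-I)J_k-J_kN_k,\qquad \xi^+=(1,R(y)).$$

For $\xi=(1,y)$ and $\zeta$ orthogonal to layer $k$, define

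$$Q_k(E_k\xi+\zeta)=H_k+J_k\zeta+\ell_k(\zeta)B_k\zeta-\tfrac12\ell_k(\zeta)^2B_kE_{k+1}\xi. \tag{11}$$

For $\zeta$ orthogonal to layer 4, define also

$$Q_*(E_4\xi+\zeta)=-\ell_4(\zeta)\,J_4E_5(\xi^+-\xi). \tag{12}$$

The entries of $c^{-L}J_k$ are polynomials in $y$ and $1/c$ whose degrees are bounded independently of $L,D_0,\gamma$. By Lemma 3.1 and Cramer's rule, the same holds for $c^{-L}B_k$. We may therefore choose the parameters in this order:

1. Choose $L$ so large that (11) and (12) are polynomials in $(y,\zeta)$.
2. Choose $D_0\ge5$ at least as large as the resulting bound on their degrees.
3. Choose a rational $\gamma\in(0,1/2]$ allowed by Lemma 3.1.

Homogenize group $s$ of each $Q_k$ to degree $D_s$, using the first coordinate of layer $k$. Do the same for $Q_*$, using layer 4. Define

$$P^0=\sum_{k=0}^4Q_k,\qquad P=P^0+Q_*,\qquad h_a(x)=P_a(x)+x_a^{D_4+2},\quad a=1,\dots,n. \tag{13}$$

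The map $h$ has rational coefficients, $h(0)=0$ and $h'(0)=0$. Modulo the polynomials $h_a$, every monomial reduces to a combination of monomials with all exponents below $D_4+2$. Thus $h$ has finitely many zeros. Consequently, **for every objective the origin is a strict local minimizer of (2), and it has multipliers only if $\nabla f(0)=0$.**

Let us compute the Newton maps of $P^0$ and $P$. Every monomial of $Q_k$ has degree at least three in the variables of layer $k$. So $Q_k$ and its first two derivatives vanish on the other layers. At $E_k\xi$, the map $P^0$ therefore has value $H_k$ and Jacobian $J_k$. By (9) and homogeneity, its Newton map sends $E_k\xi$ to $E_{k+1}\xi$ whenever $t>0$ and $c\neq0$.

The derivative of this Newton map at $E_k\xi$ is $N_k$. On layer $k$ this follows from the preceding paragraph and $N_kE_k=E_{k+1}$. If $\zeta$ is orthogonal to layer $k$, then (11) and Euler's identity give

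$$(P^0)''(E_k\xi)[E_{k+1}\xi-E_k\xi,\zeta]=B_k\zeta-(D-I)J_k\zeta=-J_kN_k\zeta,$$

and (4) applies.

Like $Q_4$, the term $Q_*$ vanishes to third order on layers 0 to 3. On layer 4 it leaves the value unchanged and replaces $J_4$ by $J_4[I-E_5(\xi^+-\xi)\ell_4]$. This matrix is nonsingular, because $\ell_4(E_5(\xi^+-\xi))=0$, and it maps $E_5\xi^+-E_4\xi$ to $-H_4$. Hence Newton's method for $P$ generates exactly

$$\bar x^k=E_k\xi\quad(0\le k\le4),\qquad \bar x^5=\gamma E_0(1,R(y)). \tag{14}$$

Moreover, $Q_*$ contains the factor $\ell_4\eta^2$. When $\eta=0$, the matrices $\Phi'$ and $M$ of $P$ along (14) are thus still $N_k$ and $M_k$.

The following lemma transfers these facts to $h$ and to nearby starting points.

**LEMMA 3.2** *There are constants $C_0\ge2$, $C$ and $\varepsilon_0>0$ with the following property. Let $x^0=t(E_0(1,y)+\zeta)$, where*

$$t>0,\quad E_0^{\mathrm T}\zeta=0,\quad\|\zeta\|\le C_0t^2,\quad\|y\|_\infty\le4,\quad p\le\tfrac34,\quad\omega:=|\eta|+t\le\varepsilon_0.$$

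(a) *Five Newton steps for $h$ are well defined. For $k\le5$, the matrix $h'(x^k)$ is nonsingular and $\|x^k/t-\bar x^k\|\le Ct^2$. Writing $x^5=t^+(E_0(1,y^+)+\zeta^+)$ with $E_0^{\mathrm T}\zeta^+=0$, we have*

$$\tfrac\gamma2t\le t^+\le\tfrac35t,\qquad\|y^+-R(y)\|\le Ct^2,\qquad\|\zeta^+\|\le C_0(t^+)^2.$$

(b) *Suppose that, for $k\le4$,*

$$u^{k+1}=M(x^k)^{\mathrm T}[\Phi'(x^k)^{\mathrm T}u^k-g+\vartheta^k],\qquad\|g\|\le F,\quad\|\vartheta^k\|\le Ft.$$

*Put $w^k=u^k+c(y)g$ for $k\le4$ and $w^5=u^5+c(y^+)g$. Then*

$$\|w^k\|\le C(\|w^0\|+\omega F)\quad(k\le4),\qquad\|w^5\|\le C\omega(\|w^0\|+F).$$

*Proof* Substitute $x=t\hat x$ and multiply the equations by $t^{-D}$. This rescales the Newton iterates and leaves $\Phi'$ and $M$ unchanged. On bounded sets, the scaled system differs from $P$ by $O(t^2)$ in the $C^2$ norm.

The set $\{\|y\|_\infty\le4,\ p\le3/4,\ \eta=0\}$ is compact, and for $y$ in it $P'$ is nonsingular along (14). Near the corresponding starting points, the first five iterates and their matrices depend smoothly on the starting point and on the coefficients of the system. So the scaled iterates are $\bar x^k+O(\|\zeta\|+t^2)$.

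Consider the component of the fifth Newton iterate of $P$ orthogonal to layer 0. By (14), it vanishes when $\zeta=0$. By the last identity in (10), its derivative vanishes when $\zeta=0$ and $\eta=0$. Thus, with $C'\ge1$ independent of $C_0$,

$$\|\zeta^+\|\le C'\big[(|\eta|+\|\zeta\|)\|\zeta\|+t^2\big].$$

Take $C_0=8C'/\gamma^2$. Then take $\varepsilon_0$ so small that the preceding estimates apply, $C_0(|\eta|+\|\zeta\|)\le1$, and $\gamma/2\le t^+/t\le3/5$. This proves (a).

For (b), note that $\Phi'(x^k)=N_k+O(\omega)$, $M(x^k)=M_k+O(\omega)$ and $c(y^+)=c(y)+O(\omega)$. The first identity in (10) gives

$$w^{k+1}=\big[(N_kM_k)^{\mathrm T}+O(\omega)\big]w^k+O(\omega F).$$

The product of the five leading matrices is $(N_0M_0N_1M_1N_2M_2N_3M_3N_4M_4)^{\mathrm T}$. It is zero by the third identity in (10), and both estimates follow. ■

The simplest case of the construction already shows that the bound in (1) does not extend to several variables.

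**COROLLARY 3.3** *For every rational $\Gamma<1$ there is a polynomial map $h:\mathbb R^5\to\mathbb R^5$, with an isolated zero at the origin and $h'(0)=0$, such that the following holds for an open set of points $x^0$. For every $f\in C^2$ and every $\lambda^0$, both $x^k\to0$ and $r^k\to\Gamma\nabla f(0)$ R-linearly. If $\Gamma=0$, the method stops at tolerance $\varepsilon$ after $O(\log(1/\varepsilon))$ iterations.*

*Proof* Omit $y$ and $Q_*$ from the construction: take $m=0$, $\xi=t$, $\eta=0$ and the constant $c=1-\Gamma$. Both lemmas hold with the same proofs, now with $\omega=t$. By (5), Lemma 3.2 applies to each block of five steps with $g=\nabla f(0)$. The successive scales $t_j$ decrease geometrically, and $\|w^{5j+5}\|\le Ct_j(\|w^{5j}\|+F)$. Hence $w^k\to0$ R-linearly. Finally, $r^k-\Gamma g=w^k+\nabla f(x^k)-g$. ■

## 4. A slow polynomial iteration that computes

We now choose $R$ so that its last coordinate can follow a prescribed sequence, in spite of the errors in Lemma 3.2(a). A *target* is a computable sequence $\Gamma_0,\Gamma_1,\dots$ of dyadic rationals in $[0,1/2]$. It is specified by the index $e\in\mathbb N$ of a program.

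Give a universal counter program two real registers $\varrho,p$ and four further kinds of instruction:

$$\varrho\leftarrow0,\qquad\varrho\leftarrow\varrho/2,\qquad\varrho\leftarrow(\varrho+1)/2,\qquad p\leftarrow\varrho. \tag{15}$$

Fix a program that, on input $e$, does the following for $i=1,2,\dots$ It computes $\Gamma_i$, clears $\varrho$, enters the binary digits of $\Gamma_i$ from last to first, and copies $\varrho$ to $p$. Initially $\varrho=0$ and $p=\Gamma_0$.

Represent the current instruction by additional counters with values 0 or 1. Let $n_1,\dots,n_d$ be all the counters. Their initial values are at most $e+1$. Each step is determined by the pattern $\beta\in\{0,1\}^d$, where $\beta_a=1$ exactly when $n_a=0$. Encode a configuration as

$$X=(2^{-n_1},\dots,2^{-n_d},\varrho,p).$$

A step is then an affine map $\Lambda_\beta$. It multiplies each of the first $d$ coordinates by $1/2$, $1$ or $2$, and acts on the last two as the identity or as in (15). For unused patterns, let $\Lambda_\beta$ be the identity. Define

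$$\Lambda(b,X)=\sum_\beta\prod_{a=1}^d b_a^{\beta_a}(1-b_a)^{1-\beta_a}\,\Lambda_\beta(X).$$

The state is $y=(\eta,z,b_+,b_-,b_1,\dots,b_d,X',X)$, with $z\in\mathbb C=\mathbb R^2$ and $X'\in\mathbb R^{d+2}$. The map $R$ is

$$\begin{aligned}
\eta&\mapsto\eta-\eta^4,\qquad z\mapsto(1+\mathrm i\eta^3)z,\\
b_a&\mapsto b_a+\eta^2\big[\sigma_ab_a(1-b_a)+\eta^2(1-2b_a)\big],\qquad a\in\{+,-,1,\dots,d\},\\
X'&\mapsto X'+\eta^2b_+(\Lambda(b,X)-X'),\\
X&\mapsto X+\eta^2b_-(X'-X),
\end{aligned} \tag{16}$$

where $\sigma_\pm=\pm\operatorname{Im}z-\frac12$ and $\sigma_a=X_a-\frac34$ for $1\le a\le d$. It has the form (6). The variable $z$ is a clock, $b_1,\dots,b_d$ perform the zero tests, and $b_\pm$ activate $X'$ and $X$ in turn.

Given $\bar\eta>0$, let $\bar y$ be the state with $\eta=\bar\eta$, $z=1$, every $b_a=\bar\eta^2$, and $X'=X$ equal to the initial configuration.

**LEMMA 4.1** *There are constants $c_0,C>0$, independent of the target, with the following property. Suppose that $0<\bar\eta\le c_02^{-e}$ and*

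$$\|y_0-\bar y\|_\infty\le\bar\eta^5,\qquad\|y_{j+1}-R(y_j)\|_\infty\le\eta_j^5\quad(j\ge0), \tag{17}$$

*where $\eta_j$ and $p_j$ denote the first and last coordinates of $y_j$. Then*

$$0<2^{-1/5}\eta_j\le\eta_{j+1}\le\eta_j,\qquad\|y_j\|_\infty\le4,\qquad p_j\le\tfrac34. \tag{18}$$

*Moreover, there are integers $0=j_0<j_1<\cdots$ such that, for $j_i\le j<j_{i+1}$,*

$$\eta_j+|p_{j_i}-\Gamma_i|+\operatorname{dist}(p_j,[\Gamma_i,\Gamma_{i+1}])\le C\bar\eta\,2^{-i}. \tag{19}$$

*Proof* Throughout, $c_0$ is sufficiently small, and implied constants do not depend on $e$ or $\bar\eta$.

*The clock.* We have $\eta_j^4/2\le\eta_j-\eta_{j+1}\le2\eta_j^4$. This gives the first part of (18), $\eta_j\to0$ and $\sum_j\eta_j^4=O(\bar\eta)$. It follows that $|z_j|=1+O(\bar\eta)$.

Let $\varphi_j$ be the total angle through which $z$ has turned. Both $\varphi_{j+1}-\varphi_j$ and $\log(\eta_j/\eta_{j+1})$ equal $\eta_j^3+O(\eta_j^4)$. Hence

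$$\eta_j=\bar\eta\exp(-\varphi_j+O(\bar\eta)),\qquad\operatorname{Im}z_j=\sin\varphi_j+O(\bar\eta), \tag{20}$$

and $\varphi_j$ increases to infinity.

*Round* $l$ consists of the indices with $2\pi l\le\varphi_j<2\pi(l+1)$. Over an angle of at most $2\pi$, the $\eta_j$ agree up to a bounded factor, and we write $\eta$ for their size. Such a stretch has $O(\eta^{-3})$ steps, so the errors in (17) add up to $O(\eta^2)$ over it.

*The switches.* Let $b$ be one of the variables $b_a$, and suppose that its signal satisfies $|\sigma|\le3$. The exact update is increasing in $b\in[0,1]$, and maps $0$ to $\eta_j^4$ and $1$ to $1-\eta_j^4$. So the perturbed update preserves $[0,1]$. If also $\sigma\ge1/8$, the next value $\tilde b$ satisfies

$$\begin{aligned}\tilde b&\ge(1+\eta_j^2/64)\,b+\eta_j^4/2&&\text{if }b\le3/4,\\ 1-\tilde b&\le(1-\eta_j^2/16)(1-b)+2\eta_j^4&&\text{if }b\ge3/4.\end{aligned} \tag{21}$$

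Suppose that $\sigma\ge1/8$ on a stretch of angle at most $2\pi$. By (21), we have $b=1-O(\eta^2)$ after $O(\eta^{-2}\log(1/\eta))$ steps, and for the rest of the stretch. These steps take an angle $O(\eta\log(1/\eta))<1/10$. Symmetrically, $\sigma\le-1/8$ gives $b=O(\eta^2)$ after the same delay.

By (20), $\sigma_-\le-1/8$ from an angle $0.3$ before each round begins until its midpoint. Thus $b_-=O(\eta^2)$ throughout the first half of each round. In round 0, this follows from the initial value and the symmetric form of (21). Also, $b_+\ge1/2$ for $\varphi_j-2\pi l\in[1,2]$. In the second half of a round, the roles of $b_+$ and $b_-$ are exchanged.

*One round.* Let $X^l$ be the value of $X$ when round $l$ begins. Assume inductively that $X^l$ is within $1/10$, in the maximum norm, of the exact configuration after $l$ program steps, and that $\|X'\|_\infty\le2$ at that time. Let $\beta$ be the pattern of that configuration and put $Z=\Lambda_\beta(X^l)$. Then $\|Z\|_\infty\le6/5$.

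As long as $\|X\|_\infty\le3/2$ and $\|X'\|_\infty\le4$, all switches stay in $[0,1]$ and $\|\Lambda(b,X)\|_\infty\le3$. The update of $X'$ is a convex combination, so $\|X'\|_\infty\le3+O(\eta^2)$. The estimates below give $\|X\|_\infty\le6/5+O(\eta)$. By induction on $j$, both provisional bounds therefore hold throughout the round.

In the first half, $X$ changes by $O(\eta^4)$ per step, so $X=X^l+O(\eta)$. For $1\le a\le d$, this gives $\sigma_a\ge1/8$ if $\beta_a=1$ and $\sigma_a\le-1/8$ otherwise. After an angle $1/10$, we thus have $\Lambda(b,X)=Z+O(\eta)$. On the subsequent stretch where $b_+\ge1/2$, the product of the factors $1-\eta_j^2b_+$ is at most $\exp(-1/(C\eta))$. Hence $X'=Z+O(\eta)$ at the midpoint.

In the second half, $X'$ changes by $O(\eta)$ in total. The register $X$ stays within $O(\eta)$ of $[X^l,Z]$. The same contraction estimate and (20) give

$$X^{l+1}=\Lambda_\beta(X^l)+O(\bar\eta\exp(-2\pi l)). \tag{22}$$

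*Accumulated errors.* Let $n_a^l\le e+l+1$ be the exact value of counter $a$ after $l$ steps. By (22),

$$2^{n_a^{l+1}}X_a^{l+1}=2^{n_a^l}X_a^l+O(2^{e+l}\bar\eta\exp(-2\pi l)).$$

These errors have sum $O(2^e\bar\eta)=O(c_0)$. The maps (15) are nonexpansive in the maximum norm, so the errors in $\varrho$ and $p$ are $O(\bar\eta)$. This closes the induction on $l$ and proves (18).

For $i\ge1$, let $j_i$ be the first index of the round following the $i$th copy to $p$. That round has number at least $i$. The $i$th clearing of $\varrho$ occurs in a round numbered at least $i-1$, and erases all earlier errors in $\varrho$. The copy then erases all earlier errors in $p$. By (22), the remaining errors add up to $O(\bar\eta2^{-i})$. Together with (20) and the estimate within a round, this proves (19). ■

The bounds (18) also hold for finite sequences satisfying (17), since such a sequence can be continued by exact iteration.

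## 5. Newton's method and the undecidability of stopping

From now on $R$ is the map (16), and $h$ is the corresponding map (13). Thus $h$ is one fixed polynomial map with rational coefficients, with an isolated zero at the origin and $h'(0)=0$.

**THEOREM 5.1** *There is a constant $C$ with the following property. From a target $\{\Gamma_i\}$ and a rational $\delta\in(0,1]$, one can compute a ball with rational centre and radius such that, for every $x^0$ in it:*

(a) *The primal Newton–Lagrange iterates are well defined, and $0<\|x^k\|\le\delta(3/5)^{k/5}$.*

(b) *There are integers $0=k_0<k_1<\cdots$ and numbers $G_k$, with $G_{k_i}=\Gamma_i$ and $G_k\in[\Gamma_i,\Gamma_{i+1}]$ for $k_i\le k<k_{i+1}$, such that for every $f\in C^2(\mathbb R^n)$ and every $\lambda^0$,*

$$\|r^k-G_k\nabla f(0)\|\le2^{-i}\delta F+C\,2^{-k}\|r^0-\Gamma_0\nabla f(0)\|\qquad(k_i\le k<k_{i+1}), \tag{23}$$

*where $F=\max_{\|x\|\le1}(\|\nabla f(x)\|+\|\nabla^2f(x)\|)$.*

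*In particular, if $\Gamma_i\to\Gamma$, then $r^k\to\Gamma\nabla f(0)$.*

*Proof* Let $\bar\eta=c_1\delta2^{-e}$, where $c_1>0$ is a fixed, sufficiently small rational. Take the ball with centre $\bar\eta^3E_0(1,\bar y)$ and radius $\bar\eta^9$. Write

$$x^{5j}=t_j(E_0(1,y_j)+\zeta_j),\qquad E_0^{\mathrm T}\zeta_j=0.$$

Initially, $t_0=\bar\eta^3(1+O(\bar\eta^6))$, $\|y_0-\bar y\|_\infty\le\bar\eta^5$ and $\|\zeta_0\|\le2t_0^2$.

Assume that the iterates exist up to $x^{5j}$, that $y_0,\dots,y_j$ satisfy (17), and that $\|\zeta_j\|\le C_0t_j^2$ and $0<t_j\le(3/5)^jt_0$. By (18), $\eta_j\ge2^{-j/5}\eta_0\ge t_j$, and Lemma 3.2 applies. It reproduces the bounds on $\zeta$ and $t$, and gives

$$\|y_{j+1}-R(y_j)\|\le Ct_j^2\le C\bar\eta^62^{-j}\le\eta_j^5.$$

Hence the assumptions hold for all $j$. This proves (a) and makes (19) available.

Put $g=\nabla f(0)$, and $w^k=u^k+(1-p_j)g$ for $5j\le k<5j+5$. Recursion (5) has the form required in Lemma 3.2(b), with

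$$\vartheta^k=g-\nabla f(x^k)-\nabla^2f(x^k)d^k=O(Ft_j).$$

Since $\eta_j+t_j\le2\eta_j$ and $c_1$ is small, we obtain

$$\|w^{5j+5}\|\le2^{-5}\|w^{5j}\|+C_1\eta_jF$$

for a constant $C_1$. As $\eta_j\le2\eta_{j+1}$, induction gives $\|w^{5j}\|\le2^{-5j}\|w^0\|+4C_1\eta_jF$.

Now $r^k-p_jg=w^k+O(Ft_j)$ and $w^0=r^0-\Gamma_0g+O(\bar\eta F)$. The first estimate in Lemma 3.2(b) therefore yields

$$\|r^k-p_jg\|\le C\eta_jF+C2^{-k}\|r^0-\Gamma_0g\|\qquad(5j\le k<5j+5).$$

Set $k_i=5j_i$ and $G_{k_i}=\Gamma_i$. For $k_i<k<k_{i+1}$, let $G_k$ be the point of $[\Gamma_i,\Gamma_{i+1}]$ nearest to $p_{\lfloor k/5\rfloor}$. Then (23) follows from (19). ■

Call a rational starting pair $(x^0,\lambda^0)$ *convergent* if its iterates are well defined and $x^k\to0$ R-linearly. The next result concerns only such pairs, so the difficulty it describes lies entirely in the stopping test.

**COROLLARY 5.2** *Consider (2) with the constraints $h$ above and any fixed $f\in C^2(\mathbb R^n)$ such that $g=\nabla f(0)\ne0$.*

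(a) *Fix $0<\varepsilon<\|g\|/2$. No algorithm decides, for all convergent pairs, whether the run stops at tolerance $\varepsilon$.*

(b) *Deciding whether a convergent pair gives a suitable run is $\Pi_2^0$-hard. If $f$ is a polynomial with rational coefficients, suitability is a $\Pi^0_2$ property, so this classification is exact.*

(c) *Every limit-computable $\Gamma\in[0,1/2]$ satisfies $r^k\to\Gamma g$ for some convergent pair. If $f$ is a polynomial with rational coefficients, no other $\Gamma\in[0,1/2]$ does.*

(d) *For every computable sequence of rationals $\varepsilon_k\downarrow0$, some convergent pair gives $r^k\to0$ and $\|r^k\|\ge\varepsilon_k\|g\|$ for all large $k$.*

*Proof* In each case, $x^0$ is the centre of the ball in Theorem 5.1. Except in (a), we take $\lambda^0=0$.

(a) Given a Turing machine, put $\Gamma_0=1/2$. For $i\ge1$, put $\Gamma_i=0$ if the machine halts within $i$ steps, and $\Gamma_i=1/2$ otherwise. Fix a rational vector $\bar g$ near $g$ and set $\lambda^0=-\frac12\nabla h(x^0)^{-1}\bar g$. Then

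$$\|r^0-g/2\|\le F\delta+\|g-\bar g\|/2.$$

Choose $\delta$ and $\bar g$, independently of the machine, so that the right-hand side of (23) is less than $\|g\|/2-\varepsilon$. If the machine never halts, then $\|r^k\|>\varepsilon$ for every $k$. If it halts, then $r^k\to0$ and $h(x^k)\to0$. A decision algorithm would therefore solve the halting problem.

(b) Given an enumerating program, let $\Gamma_i=2^{-1-\nu_i}$, where $\nu_i$ counts the distinct elements listed in its first $i$ steps. The limit of $r^k$ is zero exactly when the enumerated set is infinite. Moreover, $h(x^k)\ne0$ for all $k$, since otherwise the iterates would remain at a nonzero point. So the run is suitable exactly when the set is infinite. For rational polynomial data, the statement that all iterates exist and that every tolerance $1/N$ is met at some iteration is $\Pi_2^0$.

(c) By rounding and truncation, a limit-computable number in $[0,1/2]$ is the limit of a target, and Theorem 5.1 applies. Conversely, for rational polynomial data, $g^{\mathrm T}r^k/\|g\|^2$ is a computable sequence of rationals.

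(d) Choose a target tending to zero with $\min\{\Gamma_i,\Gamma_{i+1}\}\ge\varepsilon_i+1/i$ for large $i$. If $k_i\le k<k_{i+1}$, then $k\ge i$. So $G_k\ge\varepsilon_k+1/i$, while the error in (23) is $O(2^{-i})$. ■

For a square system with nonsingular Jacobians, least-squares multipliers make the residual zero at every iterate. This applies both to the problems in (1) and to our $h$. We now add two variables and one constraint to remove that possibility. Let $\rho^k$ be the least norm of the gradient of the Lagrangian at the $k$th primal iterate, over all multipliers. The iteration itself is still (3).

**THEOREM 5.3** *There is a problem with a linear objective and polynomial equality constraints, all with rational coefficients, in which the origin is an isolated feasible point without multipliers, and which has the following property. From a target and a rational $\delta\in(0,1]$, one can compute a rational primal–dual point such that, from every sufficiently close starting point, the primal iterates converge R-linearly to the origin and*

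$$\big|\,\|r^k\|-G_k\big|\le2^{-i}\delta,\qquad\Big|\rho^k-\frac{G_k}{\sqrt{1+G_k^2}}\Big|\le2^{-i}\delta\qquad(k_i\le k<k_{i+1}),$$

*with $k_i,G_k$ as in Theorem 5.1. Consequently, no algorithm distinguishes the convergent pairs with $r^k\to0$ from those with $\rho^k\ge2/5$ for every $k$.*

*Proof* Let $\bar d^k=\bar x^{k+1}-\bar x^k$ be the steps in (14). For a large integer $D'\ge4$, put $\kappa_k=1$ for $k\le3$ and $\kappa_4=\gamma^{D'}$. Choose homogeneous rational polynomials $U,W$ of degree $D'$ such that, at $\bar x^k$, for $k=0,\dots,4$ and all $y$,

$$U=1,\qquad W=p,\qquad\nabla U^{\mathrm T}\bar d^k=1-1/\kappa_k,\qquad\nabla W^{\mathrm T}\bar d^k=-p/\kappa_k. \tag{24}$$

They are built in the same way as $P^0$. On each layer, prescribe the value and add $\ell_k(\zeta)$ times a polynomial in $y$. Since $\ell_k(\bar d^k)=1$, this polynomial can be chosen to give the required derivative, and its degree does not depend on $D'$. Then homogenize and sum over the layers.

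With new variables $v=(v_1,v_2)$, consider the problem of minimizing $v_1$ subject to

$$h(x)=0,\qquad U(x)\big(v_1-\tfrac12v_2^2\big)+W(x)v_2+v_1^{2D'}+v_2^{2D'}=0. \tag{25}$$

The origin is an isolated feasible point, and all constraint gradients vanish there. The $x$-iterates are those of Theorem 5.1. We take $x^0$ as in its proof, decreasing $c_1$ if necessary.

Consider step $k\in\{0,\dots,4\}$ of block $j$, and write $t=t_j$, $p=p_j$. Let $\lambda_*$ and $\lambda_*^+$ be the current and next multipliers of the last constraint. Put $\mu=\lambda_*U(x)$ and $\hat\mu=\lambda_*^+U(x)$.

Suppose that $\|v\|\le t$ and $|\mu+1|\le1/2$. By (24) and Lemma 3.2(a), up to errors $O(t^2)$ in their coefficients, the rows of (3) belonging to $v_1$, $v_2$ and the last constraint are

$$\begin{aligned}
&1+\hat\mu+a\mu=0,\\
&\hat\mu(p-v_2)-\mu(p/\kappa_k+av_2+\Delta v_2)=0,\\
&(1+a)(v_1-\tfrac12v_2^2)+apv_2+\Delta v_1+(p-v_2)\Delta v_2=0,
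\end{aligned} \tag{26}$$

where $a=1-1/\kappa_k$. This system is triangular and nonsingular in $(\hat\mu,\Delta v_2,\Delta v_1)$. The next value of $\mu$ is $(\kappa_k+O(t^2))\hat\mu$. The rows belonging to $x$ then determine the other multipliers, so the whole step is well defined.

Without the $O(t^2)$ errors, each step fixes $(\mu,v_2,v_1)=(-1,0,0)$. For $k\le3$ we have $a=0$, and the derivative of the step at this point is a strictly lower triangular $3\times3$ matrix. The derivative of five consecutive steps therefore vanishes. If $\chi_j$ is the distance from the fixed point when block $j$ begins, it follows that

$$\chi_{j+1}\le C(\chi_j^2+t_j^2).$$

Start with $\chi_0\le t_0^2$. Since $t_{j+1}\ge\gamma t_j/2$ and $t_0$ is small, induction shows that $\mu+1$ and $v$ are $O(t_j^2)$ throughout block $j$. This also justifies the bounds assumed before (26).

The contribution of the last constraint to the $x$-rows of (3) is $O((\|v\|+\|\Delta v\|)/t)=O(t)$. So Lemma 3.2(b) applies to the multipliers of $h$, with $g=0$ and $F=O(1)$. If $\|u^0\|\le t_0$, then $u^k=O(\eta_j)$, as in the proof of Theorem 5.1.

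Hence the $v_2$-component of $r^k$ is $-p_j+O(t_j^2)$, and all other components are $O(\eta_j)$. The required initial conditions hold near the rational point with $x^0$ at the centre of the ball, $v=0$, $\lambda_*=-1/U(x^0)$ and all other multipliers zero.

With arbitrary multipliers, the $x$-components of the Lagrangian gradient can be cancelled, because $h'(x^k)$ is nonsingular. Its $v$-components are

$$(1,0)+\tilde\mu\,\big(1+O(t_j^2),\ p_j+O(t_j^2)\big),\qquad\tilde\mu\in\mathbb R.$$

Minimizing over $\tilde\mu$ gives $\rho^k=|p_j|/\sqrt{1+p_j^2}+O(t_j^2)$. Both estimates now follow from (19).

For the last assertion, use the targets of Corollary 5.2(a) with $\delta=1/25$, noting that $1/\sqrt5-1/25>2/5$. ■

## 6. Conclusions

In one variable, the multiplicity of the constraint determines the limiting factor in the Newton–Lagrange residual, and this factor is at least $1/3$ at a multiple zero. In several variables it can be zero for every objective. For one fixed system of constraints it takes every limit-computable value in $[0,1/2]$, each on an open set of starting points.

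It follows that no computable criterion on the problem data and the starting point characterizes when the method stops. In particular, any algorithmic rule for abandoning stalled runs must either abandon some run that would have passed the test or let some unsuccessful run continue forever. By Theorem 5.3, using better multipliers in the test does not remove this alternative.

Our results concern full steps in exact arithmetic. The constraints are specially constructed, and in Section 5 their number and degrees are large. Thus the expectation in [3] of a nonvanishing residual cannot be justified by taking a generic objective or a generic starting point, but it may still hold for generic degenerate constraints. We have not determined the smallest dimension in which stopping is undecidable.
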